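# EXTENDED BAUM TRANSFORMATIONS: A GROWTH PROOF WITHOUT MATRIX CALCULUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extended Baum (EB) transformations are a standard tool in the discriminative training of Gaussian mixtures. Kanevsky showed that, for full covariance matrices and a general objective function, an EB step with a large constant $C$ gains $T/C+o(1/C)$, where $T$ is an explicit sum of squares that is positive unless the parameters stay fixed. We give a short proof. The EB formulas prescribe how the expectation of every quadratic polynomial changes, and the derivative of the log-density along the update is itself such a polynomial. Substituting it shows that $T$ is its mean square. Parseval's identity then gives the explicit formula and corrects one of its coefficients.

## 1. INTRODUCTION

Let $p$ be the Gaussian density on $\mathbb R^n$ with mean $\mu$ and positive definite covariance $\Sigma$. Given data $y_1,\dots,y_m\in\mathbb R^n$ and an objective function $F$ of $m$ variables, put

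$$z_i=p(y_i),\qquad c_i=z_i\frac{\partial F}{\partial z_i}(z),\qquad s=\sum_i c_i .$$

The weights $c_i$ may have either sign. The EB transformation with constant $C\ne -s$ is

$$\hat\mu=\frac{\sum_i c_iy_i+C\mu}{s+C},\tag{1}$$

$$\hat\Sigma=\frac{\sum_i c_iy_iy_i^\top+C(\mu\mu^\top+\Sigma)}{s+C}-\hat\mu\hat\mu^\top .\tag{2}$$

We write $\hat z_i$ for the value of the new density at $y_i$. Whatever the value of $C$, the parameters stay fixed exactly when

$$\sum_i c_iy_i=s\mu\qquad\text{and}\qquad\sum_i c_iy_iy_i^\top=s(\mu\mu^\top+\Sigma).\tag{3}$$

Transformations of this kind were introduced in [1] for rational functions of discrete probabilities and were carried over to Gaussians in [2]. They were justified through auxiliary functions in [3] and [4], and were later placed in a framework of concave auxiliary functions in [5]. Growth for general $F$ is due to Kanevsky, first for diagonal covariances [6] and then for full covariances [7, Theorem 3]. The last result is the one we reprove. Its proof in [7] expands the inverse and the determinant of $\hat\Sigma$, reduces to diagonal $\Sigma$, and regroups the resulting sums into squares.

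The shortest alternatives we know identify the EB step, to first order, with a preconditioned gradient step. This can be done in two ways.

* One can compute the gradient in $(\mu,\Sigma)$ and compare it with the expansion of (1), (2), in the spirit of [8]. For full covariances this takes the derivatives of the matrix inverse and the determinant, followed by a positivity argument for the resulting trace.
* One can use the theorem that, in the moment coordinates of an exponential family, such an update follows the natural gradient. This was shown for stochastic search algorithms in [9] (see also [10, Section 2.4]), which is the closest earlier work. It takes natural parameters, the gradient of the log-partition function, and the identification of the Jacobian between the two coordinate systems with the invertible Fisher matrix. The explicit value of $T$ remains to be computed afterwards.

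The proof below computes no gradient in the parameters and uses no preconditioner. It differentiates one scalar identity in one real variable. The inverse and the determinant of $\hat\Sigma$ are never expanded, and $T$ appears as a mean square from the start.

The ingredients are not new. Reading EB as a pooling of the data with the old density goes back to [2] and [3]. Differentiating an expectation by means of the score is the classical step in the Cramér–Rao inequality [11], and it also underlies [9], from which the interpretation of $T$ as a Fisher information can be deduced. Our simplification is to use the score of the EB curve as a test polynomial in the EB formulas themselves. No result of the cited papers is used in the proof.

## 2. LINEARIZATION

A *quadratic* will mean a real polynomial on $\mathbb R^n$ of degree at most two.

Put $t=1/C$. The right sides of (1), (2) extend smoothly to $t=0$, where they equal $\mu,\Sigma$. For small $|t|$ they therefore define a Gaussian density $p_t$, with $p_0=p$. Write $E_t$ for expectation under $p_t$, and $E=E_0$. Since $\log p_t$ is a quadratic whose coefficients are smooth in $t$, the *score*

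$$h=\frac{\partial}{\partial t}\log p_t\Big|_{t=0}$$

is also a quadratic. We shall not need its coefficients.

**Lemma 1** *For every quadratic $q$,*

$$\sum_i c_i\,q(y_i)=E(qh)+s\,Eq.\tag{4}$$

**Proof** We have

$$(1+st)\,E_tq=Eq+t\sum_i c_i\,q(y_i).\tag{5}$$

Indeed, for $q=1$ this is the definition of $s$, for $q(x)=x_k$ it is (1), and for $q(x)=x_kx_l$ it is (2). These monomials span the quadratics.

Differentiating (5) at $t=0$ gives (4), because $\partial_tp_t|_{t=0}=hp$. We may differentiate $E_tq=\int q\,p_t$ under the integral sign: for small $|t|$ the function $\partial_tp_t=p_t\,\partial_t\log p_t$ is bounded in absolute value by $K(1+|x|^2)e^{-\varepsilon|x|^2}$, with $K,\varepsilon>0$ independent of $t$. Q.E.D.

## 3. EB FOR MULTIVARIATE GAUSSIAN DENSITIES

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma^{-1}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, and put $a_{ki}=v_k^\top(y_i-\mu)$. For diagonal $\Sigma$ we take the coordinate vectors, so that the $a_{ki}$ are the coordinates of $y_i-\mu$.

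**Theorem 1** *Let $F$ be differentiable at $z$. As $|C|\to\infty$, the matrix $\hat\Sigma$ is eventually positive definite and*

$$F(\hat z)-F(z)=T/C+o(1/C),\qquad T=E(h^2).\tag{6}$$

*If $\hat\mu\neq\mu$ or $\hat\Sigma\ne\Sigma$, then $T>0$, so that $F(\hat z)>F(z)$ for all sufficiently large positive $C$. Explicitly, $T=T_1+T_2+T_3$, where*

$$
\begin{aligned}
T_1&=\sum_{k<l}\lambda_k\lambda_l\Big(\sum_i c_ia_{ki}a_{li}\Big)^2,\\
T_2&=\frac12\sum_k\Big(\lambda_k\sum_i c_ia_{ki}^2-\sum_i c_i\Big)^2,\\
T_3&=\sum_k\lambda_k\Big(\sum_i c_ia_{ki}\Big)^2 .
\end{aligned}\tag{7}
$$

**Proof**

*Step 1: Growth.* Taking $q=1$ in (4) gives $Eh=0$. The chain rule, followed by (4) with $q=h$, now gives

$$\frac{d}{dt}F\big(p_t(y_1),\dots,p_t(y_m)\big)\Big|_{t=0}=\sum_i c_i\,h(y_i)=E(h^2).\tag{8}$$

This is (6). If $T=0$, then $h=0$, and (4) for $q=x_k$ and $q=x_kx_l$ is the fixed-point condition (3).

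*Step 2: The value of $T$.* Under $p$, the variables $u_k=\sqrt{\lambda_k}\,v_k^\top(x-\mu)$ are independent standard normals, with first four moments $0,1,0,3$. Hence the Hermite polynomials

$$u_ku_l\quad(k<l),\qquad (u_k^2-1)/\sqrt2,\qquad u_k$$

form an orthonormal basis of the quadratics of mean zero, a space that contains $h$. Summing over the members $e$ of this basis, Parseval's identity and (4) give

$$T=\sum_e\big(E(eh)\big)^2=\sum_e\Big(\sum_i c_i\,e(y_i)\Big)^2 .$$

The three kinds of basis element contribute $T_1$, $T_2$ and $T_3$ respectively. Q.E.D.

## 4. EB FOR DISCRETE PROBABILITIES, DIAGONAL DENSITIES AND MIXTURES

The same argument covers mixtures and the other two growth theorems of [7]. Let the arguments of $F$ be divided into finitely many blocks, each with its own parameters and its own $c_i$ and $s$. A block may be any of the following:

* the values of a Gaussian density, updated by (1), (2);
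* the values of a diagonal Gaussian density, updated by (1) and the diagonal of (2);
* a probability vector $(z_i)$, such as a vector of mixture weights, updated by $\hat z_i=(c_i+Cz_i)/(s+C)$.

**Theorem 2** *Let $F$ be differentiable at $z$, and update all blocks simultaneously. Then $F(\hat z)-F(z)=T/C+o(1/C)$ as $|C|\to\infty$, where $T>0$ unless every block stays fixed.*

**Proof** Lemma 1 and Step 1 apply to a diagonal Gaussian with the span of $1,x_k,x_k^2$ in place of all quadratics, since this space contains $\log p_t$ and (5) holds on it. They apply to a probability vector with $y_i=i$ and the space of all functions on its support. In that case the integrals are finite sums, and entries outside the support have $c_i=0$ and remain zero.

By the chain rule, $T$ is the sum of the numbers $E(h^2)$ over all blocks. Each of them is nonnegative and vanishes only if its block stays fixed. Q.E.D.

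By Step 2, a diagonal block contributes $T_2+T_3$. A discrete block has $h(i)=c_i/z_i-s$ on its support, so it contributes $\sum_{z_i>0}z_i(c_i/z_i-s)^2$.

## 5. REMARKS ON THE ORIGINAL STATEMENT

Theorem 1 departs from the wording of [7, Theorem 3] in two places. The following examples show that both changes are needed.

**The coefficient in $T_1$.** Apart from misprints, (7) differs from the formula in [7] in having $\lambda_k\lambda_l$ in place of $(\lambda_k^2+\lambda_l^2)/2$. The latter comes from taking the first-order change of $\Sigma^{-1}$ under an increment $\Delta$ to be $-\Sigma^{-2}\Delta$, which is valid only when $\Delta$ commutes with $\Sigma$.

For a direct check, take $\mu=0$, $\Sigma=\operatorname{diag}(1,4)$, $y_1=-y_2=(1,2)^\top$ and $F=\log z_1+\log z_2$. Then $c_1=c_2=1$. The update keeps the mean and the variances and introduces the correlation $\rho=2/(C+2)$. Therefore

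$$F(\hat z)-F(z)=\frac{2\rho}{1+\rho}-\log(1-\rho^2)=\frac4C+O(C^{-2}).$$

Formula (7) gives $T=T_1=4$, whereas the other coefficient would give $17/2$. The growth assertion of [7] is unaffected.

**Differentiability.** The hypothesis in [7] is that $F$ is differentiable at $\mu,\Sigma$ and has partial derivatives in the $z_i$, and the proof there takes the chain rule for granted. We use the differentiability of $F$ only for the first equality in (8). Our proof thus applies unchanged under that hypothesis whenever the chain rule holds.

Without the chain rule the assertion is false. Take $y_1=y_2\ne\mu$ and define

$$F(z+w)=w_1-2\sqrt[3]{w_1^2w_2}.$$

The partial derivatives at $z$ are $1$ and $0$. The update is therefore the same as for the objective $z_1$, and Theorem 1 gives $\hat z_1>z_1$ for large $C$. But $w_1=w_2$ for every Gaussian, so on Gaussians $F=-w_1$. This is a smooth function of $(\mu,\Sigma)$, and the update decreases it.

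## 6. REFERENCES

[1] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems," *IEEE Trans. Information Theory*, vol. 37, 1991.

[2] Y. Normandin, *Hidden Markov Models, Maximum Mutual Information Estimation, and the Speech Recognition Problem*, Ph.D. thesis, McGill University, 1991.

[3] A. Gunawardana and W. Byrne, "Discriminative speaker adaptation with conditional maximum likelihood linear regression," *Proc. Eurospeech*, 2001.

[4] S. Axelrod, V. Goel, R. Gopinath, P. Olsen and K. Visweswariah, "Discriminative estimation of subspace constrained Gaussian mixture models for speech recognition," *IEEE Trans. Audio, Speech, and Language Processing*, vol. 15, 2007.

[5] D. Kanevsky, D. Nahamoo, T. N. Sainath, B. Ramabhadran and P. A. Olsen, "A-Functions: a generalization of Extended Baum-Welch transformations to convex optimization," *Proc. ICASSP*, 2011, pp. 5164–5167.

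[6] D. Kanevsky, "Growth transformations for general functions," IBM Research Report RC22919, 2003.

[7] D. Kanevsky, "Extended Baum transformations for general functions, II," IBM Research Reports RC23645 and RC23739, 2005.

[8] R. Schlüter, W. Macherey, S. Kanthak, H. Ney and L. Welling, "Comparison of optimization methods for discriminative training criteria," *Proc. Eurospeech*, 1997, pp. 15–18.

[9] Y. Ollivier, L. Arnold, A. Auger and N. Hansen, "Information-geometric optimization algorithms: a unifying picture via invariance principles," *J. Machine Learning Research*, vol. 18, 2017; arXiv:1106.3708.

[10] Y. Akimoto and Y. Ollivier, "Objective improvement in information-geometric optimization," *Proc. FOGA*, 2013; arXiv:1211.3831.

[11] C. R. Rao, "Information and the accuracy attainable in the estimation of statistical parameters," *Bull. Calcutta Math. Soc.*, vol. 37, 1945.
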